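# CVaR Optimization for Discounted MDPs with a Recurrent State: Values and Policies with Uniformly Bounded Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimization of the Conditional Value-at-Risk (CVaR) of the infinite-horizon discounted cost in a finite Markov Decision Process (MDP). Ding and Feinberg stated that the optimal value is given by a dynamic program on risk levels and is attained by a nonrandomized policy that does not observe these levels. This identity is now known to fail. We prove that it holds up to an additive error of at most $2^{18}\Delta T$ if some state is reached in expected time at most $T$ from every state under every policy. Here $\Delta$ is the range of the one-step costs. The bound does not depend on the discount factor $\beta<1$, the tail level $\alpha\in(0,1]$, or the numbers of states and actions. It is achieved by a nonrandomized policy built from the slopes of the solution of the dynamic program. For $\beta\ge1/2$, $\alpha\le1/2$, and $T\ge3$, the worst-case error has the exact order $\Delta\min\{T,1/(1-\beta)\}$.

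## 1. INTRODUCTION

There are two standard dynamic programming approaches to CVaR in MDPs. The first adds a cost threshold to the state and yields optimal policies [1, 7]. The second, proposed in [2] on the basis of the decomposition theorem in [10], adds a risk level to the state and has value functions that are concave in this level after scaling. Ding and Feinberg [3, Theorem 2.1] stated that the second approach also gives the optimal CVaR, and that a nonrandomized policy attains this value without observing the risk levels.

Hau et al. [6, Theorem 3.2] disproved the identity between the two values. Feinberg and Ding [4] showed that the risk-level program optimizes a different criterion, which bounds CVaR from below. Godbout and Durand [5] explained the failure by inconsistent assignments of risk levels. To our knowledge, these works give no upper bound on the discrepancy that stays finite as the discount factor tends to one.

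We prove such a bound under a classical recurrence condition. The bound is also uniform in the risk level, and it is optimal up to an absolute constant. It covers every MDP whose stationary policies define irreducible Markov chains, periodic or not. Although the risk-level program can make an error at every stage, these errors do not accumulate. The results concern the infinite horizon only, and the policy takes the exact solution of the risk-level equations as its input. We have not optimized the constants.

For a bounded random cost $Z$ and a tail level $\alpha\in(0,1]$, we use the formula from [11],
$$CVaR_\alpha(Z)=\min_{s\in\mathbb R}\{s+\alpha^{-1}E(Z-s)^+\}.\tag{1}$$
The minimum is attained at every $s$ with $P\{Z>s\}\le\alpha\le P\{Z\ge s\}$.

The MDP has a finite state set $\mathbb X$, finite nonempty action sets $A(x)$, transition probabilities $p(x'|x,a)$, and costs $c(x,a,x')$. Policies may be randomized and history-dependent unless stated otherwise. For $\beta\in(0,1)$, put
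$$c_t=c(x_t,a_t,x_{t+1}),\quad Z=\sum_{t=0}^\infty\beta^tc_t,\quad H=\frac1{1-\beta},\quad \Delta=\max c-\min c.$$
We write $CVaR_\alpha(Z;x,\pi)$ for the value of (1) under a policy $\pi$ with initial state $x$.

## 2. RISK-AUGMENTED STATE FORMULATION AND ITS ERROR

The scaled optimality equations of [2, 3] are, for $x\in\mathbb X$ and $y\in[0,1]$,
$$Q(x,y,a)=\max\sum_{x'}p(x'|x,a)\big[y_{x'}c(x,a,x')+\beta V(x',y_{x'})\big],\tag{2}$$
$$V(x,y)=\min_{a\in A(x)}Q(x,y,a).\tag{3}$$
The maximum is over all $(y_{x'})\in[0,1]^{\mathbb X}$ with $\sum_{x'}p(x'|x,a)y_{x'}=y$. These equations define a $\beta$-contraction in the supremum norm, so value iteration converges to their unique continuous solution $V$. Let $A^*(x,y)$ be the set of minimizers in (3).

Following [3], we call a policy *autonomous* if it uses only the initial risk level and the observed states and actions. For a fixed $\alpha$, it is an ordinary policy of the MDP.

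Our assumption concerns a state $z$ and the time $\tau=\min\{t\ge1:x_t=z\}$.

**Assumption R.** There are a state $z$ and an integer $T$ such that $E_x^\pi\tau\le T$ for all states $x$ and all policies $\pi$.

As is well known, such a $T$ exists if $z$ is reachable from every state under every nonrandomized stationary policy.

**THEOREM 2.1.** *Let Assumption R hold, and let $\beta\in(0,1)$, $\alpha\in(0,1]$, and $x\in\mathbb X$. There is a nonrandomized autonomous policy $\pi^*$ such that*
$$\frac{V(x,\alpha)}\alpha\le\inf_\pi CVaR_\alpha(Z;x,\pi)\le CVaR_\alpha(Z;x,\pi^*)\le\frac{V(x,\alpha)}\alpha+\Delta\min\{H,C_\alpha T\},$$
*where $C_\alpha=\min\{2^{18},\ 64(5+\log_2(1/\alpha))\}$.*

The first inequality is known [4, 6]. The last one is the main result, and it is proved in Section 3. The next theorem shows that its order cannot be improved. The example follows the pattern of the counterexample in [6].

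**THEOREM 2.2.** *For every integer $T\ge3$, $\beta\in[1/2,1)$, and $\alpha\in(0,1/2]$, there are an MDP with $\Delta>0$ satisfying Assumption R and a state $x$ such that, for all policies $\pi$,*
$$CVaR_\alpha(Z;x,\pi)\ge V(x,\alpha)/\alpha+\Delta\min\{H,T\}/288.$$

*Proof.* For $i\in\{0,2,4,6\}$, take a deterministic path $P_i$ of $T-2$ states, each with cost $i$, leading to an absorbing state $z$. All other costs are zero, so $\Delta=6$. From $x$ the process moves to $x^1$ with probability $\alpha$ and to $x^2$ otherwise. From $x^2$ it enters $P_2$. At $x^1$, one action leads to $P_4$, and the other leads to $P_0$ or $P_6$ with equal probabilities. Then $\tau\le T$, and the path $P_i$ gives $Z=iw$, where $w=\beta^2(1-\beta^{T-2})H$.

Under every policy, $P\{Z>2w\}\le\alpha\le P\{Z\ge2w\}$ and $E(Z-2w)^+=2\alpha w$. Thus CVaR equals $4w$. On the other hand, $\beta V(x^1,y)=w\min\{4y,3\}$ and $\beta V(x^2,y)=2wy$. Therefore
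$$V(x,\alpha)/\alpha=w\max_{0\le y\le1}\big[\min\{4y,3\}+2(1-y)\big]=7w/2.$$
Since $1-\beta^j\ge1-e^{-j/H}\ge\frac12\min\{1,j/H\}$, the difference $w/2$ is at least $\min\{H,T\}/48$. ∎

The single recurrent state can be replaced with a minorization condition by the splitting technique of [8].

**COROLLARY 2.3.** *Suppose that the costs do not depend on the next state, and that $p(\cdot|x,a)\ge\delta\nu(\cdot)$ for all $x,a$, where $\delta\in(0,1)$ and $\nu$ is a probability distribution. Then, for all $\beta\in(0,1)$, $\alpha\in(0,1]$, and $x$, some nonrandomized policy has CVaR at most $V(x,\alpha)/\alpha+2^{20}\Delta/\delta$.*

*Proof.* Shift the costs so that $\min c=0$. Split each step into two steps with discount factor $\sqrt\beta$. The first step costs $c(x,a)$. It leads to a new state $z$ with probability $\delta$, and to a copy of $x'$ with probability $p(x'|x,a)-\delta\nu(x')$. The second step is free. It leads from $z$ to a state drawn from $\nu$, and from a copy to its original. Assumption R holds with $T=\lceil2/\delta\rceil\le4/\delta$.

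Eliminating the new states from (2) and (3) gives the original equations, except that each $x'$ can receive two risk levels. By concavity (Lemma 3.1), replacing them with their weighted mean does not decrease the objective. Hence $V$ is unchanged on $\mathbb X$.

Take the policy from Theorem 2.1 for the split model, and a minimizer $s$ in (1) for this policy. The policy can be simulated in the original MDP: after a transition $(x,a,x')$, use an independent random number to declare a visit to $z$ with probability $\delta\nu(x')/p(x'|x,a)$. By Fubini's theorem, some fixed sequence of random numbers makes $E(Z-s)^+$ no larger than its average. This sequence defines the required policy. ∎

## 3. POLICY CONSTRUCTION: SLOPE CHARACTERIZATION

The case $\Delta=0$ is trivial. An increasing affine change of the costs changes $Z$ and $V(x,y)/y$ in the same way. We therefore assume throughout this section that $0\le c\le1$ and $\Delta=1$, and that Assumption R holds. Markov's inequality, applied to consecutive blocks of $2T$ steps, gives
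$$P_x^\pi\{\tau>2Tj\}\le2^{-j},\qquad j=0,1,\ldots.\tag{4}$$

The scaled CVaR of a random variable and its expected excess are conjugate functions [9]. Accordingly, for a slope $s\in\mathbb R$, define
$$W(x,s)=\max_{0\le y\le1}\{V(x,y)-sy\},\qquad R(x,a,s)=\max_{0\le y\le1}\{Q(x,y,a)-sy\}.$$
Let $Y(x,s)$ and $q(x,a,s)$ be the respective smallest maximizers. Along a trajectory we update the slope by
$$s_{t+1}=(s_t-c_t)/\beta.\tag{5}$$
This is the threshold update of [1] and the slope update of [3], without rounding to a slope of $V$. For one transition we write $s'=(s-c(x,a,x'))/\beta$, and $E_a$ denotes expectation over $x'\sim p(\cdot|x,a)$.

**LEMMA 3.1.** *(i) The functions $V(x,\cdot)$ and $Q(x,\cdot,a)$ are concave, vanish at $0$, and have slopes in $[0,H]$.*

*(ii) The function $Y(x,\cdot)$ is nonincreasing and right-continuous. It equals $1$ on $(-\infty,0)$ and $0$ on $[H,\infty)$, and $W(x,s)=\int_s^\infty Y(x,\sigma)\,d\sigma$. The same holds for $q$ and $R$. Moreover,*
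$$W(x,s)\le R(x,a,s)=\beta E_aW(x',s'),\qquad q(x,a,s)=E_aY(x',s').\tag{6}$$

*(iii) Under every policy, $\beta^tW(x_t,s_t)$ is a bounded submartingale that converges uniformly to $(Z-s_0)^+$.*

*Proof.* (i) Suppose that $V$ has these properties. Then $yc+\beta V(x',y)$ is concave in $y$ with slopes in $[0,1+\beta H]=[0,H]$, and the maximum in (2) is concave in $y$. A feasible vector in (2) can be raised coordinatewise to any larger mean in $[0,1]$ and lowered to any smaller one. Hence the slopes of $Q$ lie in $[0,H]$. Minima and uniform limits preserve these properties, so value iteration started from zero proves (i).

(ii) The right derivatives of the convex functions $W(x,\cdot)$ and $R(x,a,\cdot)$ are $-Y$ and $-q$. Together with (i), this gives the statements preceding (6). The inequality in (6) follows from $V\le Q$. Maximization over $y$ removes the constraint on the mean in (2), which gives the formula for $R$. Its right derivative gives the formula for $q$.

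(iii) The submartingale property is (6). The rest follows from $(-s)^+\le W(x,s)\le(H-s)^+$ and $\beta^ts_t=s_0-\sum_{i<t}\beta^ic_i$. ∎

For every $s$ and $\pi$, we now have $V(x,\alpha)\le\alpha s+W(x,s)\le\alpha s+E_x^\pi(Z-s)^+$. This is the first inequality in Theorem 2.1.

We use the following standard fact about a minimum of finitely many concave functions:

(F) Each one-sided derivative of $V(x,\cdot)$ at $y$ equals the corresponding derivative of $Q(x,\cdot,a)$ for some $a\in A^*(x,y)$.

**LEMMA 3.2.** *Let $y=Y(x,s)$. There are an action $a=a(x,s)$ and a number $\ell=\ell(x,s)\le s$ such that $Y(x,\ell)=y$, $q(x,a,s)\le y$, and*
$$R(x,a,s)+g\,q(x,a,s)\le W(x,s)+gy\quad\text{whenever } g\ge s-\ell \text{ or } y=0.\tag{7}$$
*There is also an action $a'(x,s)$ with $q(x,a'(x,s),s)\ge y$.*

*Proof.* If $y<1$, let $\ell$ be the right derivative of $V(x,\cdot)$ at $y$, and choose $a$ by (F). If $y=1$, let $\ell=s$, and choose $a$ by (F) for the left derivative, which is at least $s$.

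In both cases $\ell\le s$, and $y$ maximizes both $V(x,u)-\ell u$ and $Q(x,u,a)-\ell u$ over $u\in[0,1]$. By monotonicity, $Y(x,\ell)=y$ and $q(x,a,s)\le y$. By convexity of $R$,
$$W(x,s)+(s-\ell)y=R(x,a,\ell)\ge R(x,a,s)+(s-\ell)q(x,a,s).$$
This implies (7).

Finally, all the functions $Q(x,u,a)-su$ are nonincreasing for $u\ge\max_aq(x,a,s)$. So is their minimum, and hence $y\le\max_aq(x,a,s)$. ∎

By (6) and (7), the actions $a(x_t,s_t)$ make $\beta^t(W+gY)(x_t,s_t)$ a supermartingale as long as $s_t-\ell(x_t,s_t)\le g$. The difficulty is that $s-\ell$ can be large. In that case $W(x,\cdot)$ is affine on a long interval, and we freeze the risk level until the next visit to $z$.

For an integer $k\ge3$, put
$$\kappa=2^{3-k},\qquad G=32(k+1)T,$$
$$\Phi(x,s)=(1+\kappa)\big[W(x,s)+GY(x,s)\big]-\kappa W(x,s-G).$$

**Subroutine 1: Slope Propagation with Frozen Risk Levels**

Input: a state, a slope, and $k$. Repeat the following at the current pair $(x,s)$, updating the slope by (5) after every transition.

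1. If $s-\ell(x,s)\le G$, make one transition with the action $a(x,s)$.
2. Otherwise, set $\lambda=Y(z,s-G/2)$. Until the next visit to $z$, choose at each state $x_t$ a fixed action from $A^*(x_t,\lambda)$.

**LEMMA 3.3.** *Let $G\le H$. If step 2 starts at $(x,s)$ at time $0$, then $E[\beta^\tau\Phi(z,s_\tau)]\le\Phi(x,s)$.*

*Proof.* The function $Y(x,\cdot)$ is constant on $[s-G,s]$. Thus
$$\Phi(x,s)=W(x,s-G)\ge V(x,\lambda)-\lambda(s-G).$$
The constant vector $y_{x'}=\lambda$ is feasible in (2), so $\beta^t[V(x_t,\lambda)-\lambda s_t]$ is a bounded supermartingale up to time $\tau$. Consequently,
$$\Phi(x,s)\ge E\,\beta^\tau[V(z,\lambda)-\lambda(s_\tau-G)].\tag{8}$$

Let $\mu$ be the probability measure on $[0,H]$ with $\mu((\sigma,\infty))=Y(z,\sigma)$. Then
$$W(z,\sigma)=\int(v-\sigma)^+\mu(dv),\qquad \lambda=\mu((s-G/2,\infty)),\qquad V(z,\lambda)=\int_{v>s-G/2}v\,\mu(dv).$$
For each $v\in[0,H]$, put $d_t=s_t-v-G/2$ and
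$$\psi(d)=(1+\kappa)(G/2-d)\mathbf 1\{d<-G/2\}-\kappa(G/2-d)^+-(G/2-d)\mathbf 1\{d_0<0\}.$$
The formulas above give
$$\Phi(z,s_\tau)-[V(z,\lambda)-\lambda(s_\tau-G)]=\int\psi(d_\tau)\,\mu(dv).$$
By (8) and Fubini's theorem, it suffices to prove that $E[\beta^\tau\psi(d_\tau)]\le0$ for each fixed $v$.

If $d_0\ge0$, then $\psi(d)=G/2-d$ for $d<-G/2$, and $\psi(d)=-\kappa(G/2-d)^+$ otherwise. If $d_0<0$, then $\psi(d)=0$ for $d<-G/2$, and $\psi(d)\le d-G/2$ otherwise. Count zero as positive. In both cases:

(a) $\psi(d)\le0$ if $d$ and $d_0$ have the same sign;

(b) $\psi(d)\le-\kappa G/4$ if $|d|\le G/4$;

(c) $\psi(d)\le2|d|$ for all $d$.

By (5) and $G\le H$,
$$|\beta d_{t+1}-d_t|=|(1-\beta)(v+G/2)-c_t|\le2.\tag{9}$$
Let $\gamma$ be the first time when the sign of $d_t$ differs from that of $d_0$. By (a), the event $\{\gamma>\tau\}$ makes a nonpositive contribution. On $\{\gamma\le\tau\}$, put $J=\tau-\gamma+1$. The sign change and (9) give $\beta|d_\gamma|\le2$. Repeated use of (9) then gives $\beta^J|d_\tau|\le2J$.

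Let $m=G/16=2(k+1)T$, so that $\beta^m\ge1-m/H\ge1/2$. If $J\le m$, then $|d_\tau|\le G/4$, and (b) gives $\beta^J\psi(d_\tau)\le-2\kappa m$. If $J>m$, then (c) gives $\beta^J\psi(d_\tau)\le4J$.

Condition on any history up to time $\gamma\le\tau$. By (4) and Assumption R,
$$P\{J>m\}\le2^{-k},\qquad E[J;\,J>m]\le2^{-k}(m+T)\le2^{1-k}m.$$
Hence the conditional mean of $\beta^J\psi(d_\tau)$ is at most $-2\kappa m(1-2^{-k})+\kappa m\le0$. Multiplying by $\beta^{\gamma-1}$ and taking expectations completes the proof. ∎

**LEMMA 3.4.** *Let $G\le H$, and let $\eta\ge0$ satisfy*
$$\kappa Y(x,s-2G)\le Y(x,s)+\eta\qquad\text{for all }x,s.\tag{10}$$
*Then Subroutine 1, started at any $(x,s)$, satisfies $E(Z-s)^+\le W(x,s)+GY(x,s)+G\eta$.*

*Proof.* Put $\Psi=\Phi+G\eta$. We have $GY(x,s)\le W(x,s-G)-W(x,s)\le GY(x,s-G)$. Together with (10), this gives
$$W\le\Psi\le W+GY+G\eta.\tag{11}$$

Consider step 1, with $a=a(x,s)$ and $q=q(x,a,s)$. Since $H\ge G$, we have $\beta\ge1/2$. Thus
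$$R(x,a,s-G)=\beta E_aW(x',s'-G/\beta)\le\beta E_aW(x',s'-G)+(1-\beta)G\,E_aY(x',s'-2G).$$
Using this inequality, (6), and (10), we obtain
$$\begin{aligned}\beta E_a\Psi(x',s')&\le(1+\kappa)[R(x,a,s)+\beta Gq]-\kappa R(x,a,s-G)+(1-\beta)G(q+\eta)+\beta G\eta\\&\le(1+\kappa)[R(x,a,s)+Gq]-\kappa R(x,a,s-G)+G\eta\\&\le\Psi(x,s).\end{aligned}$$
The last line uses (7) and $R\ge W$. For step 2, Lemma 3.3 gives $E[\beta^\tau\Psi(z,s_\tau)]\le\Psi(x,s)$.

Let $0=t_0<t_1<\cdots$ be the times at which the steps of the subroutine start. By iteration and (11), $E[\beta^{t_i}W(x_{t_i},s_{t_i})]\le\Psi(x,s)$. Let $i\to\infty$, and apply Lemma 3.1(iii) and (11). ∎

Condition (10) always holds with $\eta=\kappa$, and this will give the bound containing $\log_2(1/\alpha)$. To remove the logarithm, we locate the first sharp drop of $Y(z,\cdot)$. Before this drop, the functions $Y(x,\cdot)$ vary slowly. After it, the functions $W(x,\cdot)$ decay geometrically, which rules out long affine pieces with nonzero slope.

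In Lemmas 3.5 and 3.6 and Theorem 3.7, assume that $H>2^{18}T$ and take
$$k=15,\qquad\kappa=2^{-12},\qquad G=512T.$$
Let $b$ be the least integer multiple of $G$ such that $Y(z,b+G)<Y(z,b)/4$, and put $\eta=Y(z,b)$. By Lemma 3.1(ii), $b$ exists, $b\ge-G$, and $\eta>0$. Since $s'-s=((1-\beta)s-c)/\beta$,
$$s'\ge s-2\ \text{ if } s\ge-H/2,\qquad s'\le s+2\ \text{ if } s\le H.\tag{12}$$

**LEMMA 3.5.** *For every state $x$:*

*(i) $Y(x,s)\ge Y(z,s+G)/2$ for all $s$; in particular, $Y(x,s)\ge\eta/2$ for $s\le b-G$;*

*(ii) $Y(x,\sigma)\le8Y(z,\sigma)$ for every multiple $\sigma\le b$ of $G$.*

*Moreover, condition (10) holds.*

*Proof.* On every trajectory with $s_0=s$,
$$Y(z,s+2\tau)\le Y(z,s_\tau)\le Y(z,s-2\tau).\tag{13}$$
Indeed, (12) gives the first inequality unless $s_t>H$ for some $t<\tau$. In that case $s+2\tau>H$, and the left side is $0$. Likewise, (12) gives the second inequality unless $s_t<0$ for some $t<\tau$. In that case $s-2\tau<0$, and the right side is $1$.

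Under the actions $a(x_t,s_t)$, the process $Y(x_t,s_t)$ is a bounded supermartingale. Hence $Y(x,s)\ge EY(z,s+2\tau)$. Since $P\{\tau\le2T\}\ge1/2$ and $4T\le G$, (i) follows.

Under the actions $a'(x_t,s_t)$, the same process is a submartingale. The choice of $b$ gives $Y(z,\sigma-jG)\le4^jY(z,\sigma)$ for multiples $\sigma\le b$ of $G$ and $j\ge0$. Also, $P\{2\tau>jG\}\le8^{-j}$ by (4). Thus (13) yields
$$Y(x,\sigma)\le EY(z,\sigma-2\tau)\le\sum_{j\ge0}8^{-j}4^{j+1}Y(z,\sigma)=8Y(z,\sigma).$$

To prove (10), let $\sigma$ be the least multiple of $G$ with $\sigma\ge s+G$. Then $s-2G>\sigma-4G$. If $\sigma\le b$, then (ii) and (i) give
$$Y(x,s-2G)\le8\cdot4^4Y(z,\sigma)\le2^{12}Y(x,s).$$
If $\sigma>b$, then $Y(x,s-2G)\le Y(x,b-4G)\le2^{11}\eta$. ∎

**LEMMA 3.6.** *If $Y(x,s)<\eta/2$, then $W(x,s)\le258\,G\,Y(x,s)$.*

*Proof.* Put $\underline s=b-2G$ and $F(\sigma)=\max_xW(x,\sigma)$. Note that $\underline s\ge-3G>-H/2$.

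*Step 1: geometric decay of $F$.* We show that
$$F(\sigma+4G)\le\tfrac34F(\sigma),\qquad\sigma\ge\underline s.\tag{14}$$
Start from any state $x$ with $s_0=b+2G$, and use the actions $a(x_t,s_t)$. Let $\theta$ be the first time when $s_t\le b-G$.

With probability at least $1/2$, we have $\tau\le2T$. On this event, (12) gives $s_t\ge b+G$ for $t\le\tau$, so $\theta>\tau$ and $Y(z,s_\tau)<\eta/4$. The nonnegative supermartingale $Y(x_t,s_t)$ is at least $\eta/2$ at time $\theta$. Its conditional probability of reaching this level after $\tau$ is at most $1/2$. Hence $P\{\theta<\infty\}\le3/4$.

By (12), $s_t\ge\underline s$ for $t\le\theta$. Keep the same policy, and run (5) from the initial slope $\sigma+4G$. The resulting slopes are $s_t+\beta^{-t}(\sigma-\underline s)$, and they are at least $\sigma$ for $t\le\theta$. Lemma 3.1(iii) gives $W(x,\sigma+4G)\le F(\sigma)E\beta^{\min\{\theta,t\}}$. Letting $t\to\infty$ proves (14).

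*Step 2: a boundary inequality.* By Lemma 3.5(ii), $Y(x,\underline s)\le128\eta$. Therefore
$$\tfrac14F(\underline s)\le F(\underline s)-F(\underline s+4G)\le512G\eta.$$
Applying (14) 32 times gives
$$F(\underline s+128G)\le(3/4)^{32}\,2048\,G\eta\le G\eta/4.$$
On the other hand, Lemma 3.5(i) gives $W(x,s)\ge G\eta/2$ for $s\le\underline s$. Thus the function
$$D(x,s)=W(x,s+129G)-\tfrac12W(x,s)$$
is nonpositive for all $x$ and all $s\in[\underline s-2,\underline s]$.

*Step 3: propagation to larger slopes.* Let $M$ be the supremum of $D(x,s)$ over all $x$ and $s\ge\underline s-2$. It is finite and nonnegative.

Fix $x$ and $s>\underline s$, and put $y=Y(x,s)$. If $y=0$, then $D(x,s)=0$. Otherwise, let $r$ be the left derivative of $V(x,\cdot)$ at $y$, and let $l$ be its right derivative, with $l=-\infty$ if $y=1$. Then $l\le s\le r$. Between $l$ and $r$, the function $W(x,\cdot)$ is affine, so $D(x,\cdot)$ is convex. Hence $D(x,s)\le D(x,\sigma)$ for $\sigma=r$ or for $\sigma=\max\{l,\underline s\}$.

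If $\sigma=\underline s$, then $D(x,\sigma)\le0$. If $\sigma>\underline s$, then $\sigma$ is a one-sided derivative of $V(x,\cdot)$ at $y$. By (F), some action $a$ satisfies $R(x,a,\sigma)=W(x,\sigma)$. By (6) and the monotonicity of $W$,
$$D(x,\sigma)\le R(x,a,\sigma+129G)-\tfrac12R(x,a,\sigma)\le\beta E_aD(x',\sigma')\le\beta M.$$
Here $\sigma'\ge\underline s-2$ by (12). It follows that $M\le\beta M$, so $M=0$.

Consequently, for $s\ge\underline s$,
$$W(x,s)\le2[W(x,s)-W(x,s+129G)]\le258\,G\,Y(x,s).$$
By Lemma 3.5(i), this range includes every $s$ with $Y(x,s)<\eta/2$. ∎

**Algorithm 1: Infinite-Horizon CVaR Policy from the Slopes of $V$**

Input: $V$, $Q$, $z$, $T$, an initial state $x_0$, and $\alpha\in(0,1]$.

1. Set $G=512T$, and find $b$ and $\eta$. Let $s_0$ be the left derivative of $V(x_0,\cdot)$ at $\alpha$.
2. While $Y(x_t,s_t)<\eta/2$, use the action $a(x_t,s_t)$ and update the slope by (5).
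3. From the first time when $Y(x_t,s_t)\ge\eta/2$, run Subroutine 1 with $k=15$ forever.

**THEOREM 3.7.** *Let Assumption R hold, let $0\le c\le1$, and let $H>2^{18}T$. Algorithm 1 defines a nonrandomized autonomous policy $\pi^*$ with*
$$CVaR_\alpha(Z;x_0,\pi^*)\le V(x_0,\alpha)/\alpha+2^{18}T.$$

*Proof.* All quantities used by the policy are determined by $\alpha$ and the observed states and actions. Put $g=258G<2^{18}T$ and
$$U_t=\beta^t[W(x_t,s_t)+gY(x_t,s_t)].$$
Let $\zeta$ be the time at which step 3 starts.

For $t<\zeta$, write $y=Y(x_t,s_t)$ and $\ell=\ell(x_t,s_t)$. Since $Y(x_t,\ell)=y<\eta/2$, Lemma 3.6 gives
$$(s_t-\ell)y\le W(x_t,\ell)\le gy.$$
Thus $y=0$ or $s_t-\ell\le g$. By (6) and (7), $U_t$ is a bounded supermartingale up to time $\zeta$.

On $\{\zeta=\infty\}$, it converges to $(Z-s_0)^+$. On $\{\zeta<\infty\}$, we have $\eta\le2Y(x_\zeta,s_\zeta)$. By Lemmas 3.4 and 3.5, the conditional mean of $(Z-s_0)^+$ at time $\zeta$ is then at most $\beta^\zeta(W+3GY)(x_\zeta,s_\zeta)\le U_\zeta$. Therefore
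$$E(Z-s_0)^+\le W(x_0,s_0)+gY(x_0,s_0).$$
The choice of $s_0$ gives
$$\alpha s_0+W(x_0,s_0)=V(x_0,\alpha),\qquad Y(x_0,s_0)\le\alpha.\tag{15}$$
Taking $s=s_0$ in (1) completes the proof. ∎

*Proof of Theorem 2.1.* The lower bound was proved after Lemma 3.1. Since $V\ge0$ and $Z\le H$, every policy has error at most $H$. This gives the bound $2^{18}T$ when $H\le2^{18}T$, and Theorem 3.7 gives it otherwise.

For the logarithmic bound, take $k=3+\lceil\log_2(1/\alpha)\rceil$, so that $\kappa\le\alpha$. If $G>H$, every policy has error less than $G$. If $G\le H$, run Subroutine 1 from $(x,s_0)$, with $s_0$ chosen as in Algorithm 1. Condition (10) holds with $\eta=\kappa$. By Lemma 3.4, (15), and (1), the error is at most
$$G+G\kappa/\alpha\le2G\le64(5+\log_2(1/\alpha))T.$$
Choosing the policy with the smallest of these bounds and restoring the scale $\Delta$ proves the theorem. ∎
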